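\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\newcommand{\m}[1]{\boldsymbol{#1}}

\begin{document}

\title{Bearing-only maneuver of ordered leader-follower formations with a guaranteed clearance between all agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proposes a bearing-only control law that tracks maneuvering leaders and keeps a guaranteed distance between every two agents. The followers are single integrators with aligned frames. Each senses the bearings of its two predecessors in a fixed order and uses no range, memory, or communication. The leaders translate and rescale the formation with an unknown velocity of known bound. The target may be any shape whose slots are strictly ordered along some direction, with the leaders first and no three consecutive slots collinear. The followers may start at any distinct positions behind the leaders, provided that they take the slots in their initial order. The target is then reached in finite time, and no distance ever falls below a fixed fraction of the smallest initial or desired distance. This fraction depends on the dimension, the speed ratio, and bounds on the lengths, directions, and turning angles of the target edges. It depends neither on the initial errors nor on the number $n$ of agents. The clearance survives sufficiently small bearing errors and delays, of order $1/n$. For bearing errors, no memoryless tracking law on the same graph can improve this order.
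\end{abstract}

\begin{IEEEkeywords}
bearing-only measurements, formation control, collision avoidance, directed acyclic graph
\end{IEEEkeywords}

\section{Introduction}
A team of vehicles, like a flock of birds, has to keep its shape and keep its members apart. Formation control offers solutions to the first task under many sensing models \cite{Oh}. The second task is normally handled by a repulsive term that acts when a measured distance becomes small. A camera looking at a point-like neighbor provides no such distance.

Bearing-only laws are known for stationary formations on undirected \cite{ZZ} and leader-first follower graphs \cite{LFF}, and for leaders with constant velocity \cite{ZLD}. Trinh and Ahn \cite{TA} achieved finite-time tracking of an unknown time-varying velocity on acyclic graphs. They assume that collisions do not occur, and they point out that this prevents a global conclusion. The recent global tracking result \cite{SLF} keeps the same assumption and describes it as standard in the field. Available guarantees are mainly of two kinds. Some are sufficient conditions on the initial state, typically a small initial error \cite{ZZ,TK,Cheng}. Others use range information, either measured directly \cite{Verginis} or obtained from the apparent size of a neighbor \cite{Chan}. Two obstacles stand in the way of a guarantee for large errors. A follower can see exactly its desired bearings while it is arbitrarily close to a neighbor, and in a sparse graph most pairs of agents do not see each other at all.

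This work overcomes both obstacles for formations in which each follower watches the two agents that precede it. For the targets and initial placements described in Remark~\ref{rem:scope}, a static law with bounded speed keeps all pairs of agents apart (Theorem~\ref{thm:safe}) and achieves exact tracking in finite time (Theorem~\ref{thm:track}). The clearance is optimal up to a factor that depends on the conditioning of the target but not on its size. If every follower starts with its predecessor in a prescribed viewing cone, the gaps obey a two-sided maximum principle (Theorem~\ref{thm:max}) and the settling time is linear in the number of agents. The law tolerates small noise and delay, the latter being a question raised in \cite{TA}. No earlier law with such a clearance, based only on bearings of point agents, is known to the author. The main restriction is that the slots cannot be assigned arbitrarily: their order has to be compatible with the initial placement.

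The key idea is to use speed saturation in place of a range measurement. A follower is misled about its distance to its predecessor only when that predecessor has a wrong bearing itself. Under the proposed law, such a predecessor either can be recognized from the second bearing or moves at a vertex of the velocity set shared by all agents. In the latter case, nobody can close in on it while holding a forward bearing. Several other ingredients are borrowed. Relay terms that dominate an unknown leader velocity are used in \cite{CaoRen,TA}, and tracking a triangulated point and arguing by induction along the hierarchy follow \cite{LFF,TA}. Extreme coordinates and Hilbert's projective metric are familiar Lyapunov functions for consensus \cite{Moreau,SSR}.

Section~\ref{sec:pre} fixes the notation and states the problems. The control law is introduced and analyzed in Section~\ref{sec:law}. Section~\ref{sec:noise} treats noise and delay, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} lists open questions.

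\section{Preliminaries and problem formulation}\label{sec:pre}
\subsection{Preliminaries}
\subsubsection{Notations}
Let $d\ge2$. The coordinates of $\m x\in\mathbb R^d$ are $x^1,\dots,x^d$, their extremes are $\min\m x$ and $\max\m x$, and $\|\m x\|=\max_c|x^c|$. Lower bounds in this norm also hold in the Euclidean norm. The all-ones vector is $\m 1$. Vector inequalities and the quotient $\m x\oslash\m y$ are taken coordinatewise. Define
\[
h(\m x)=\log\frac{\max\m x}{\min\m x}\quad\text{if }\m x>\m 0,\qquad h(\m x)=\infty\quad\text{otherwise}.
\]
The function $h$ depends only on the direction of $\m x$ and is continuous from $\mathbb R^d\setminus\{\m0\}$ to $[0,\infty]$. For positive vectors, $h(\m x\oslash\m y)$ is Hilbert's projective distance, and
\begin{equation}\label{eq:h}
h(\m x+\m y)\le\max\{h(\m x),h(\m y)\},\qquad |h(\m x\oslash\m y)-h(\m x)|\le h(\m y).
\end{equation}

\subsubsection{Absolutely continuous functions}
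Two elementary facts will be used repeatedly. At almost every time, the derivative of a minimum or maximum of finitely many absolutely continuous functions equals the derivative of each function attaining it. Also, if $\dot y\ge0$ at almost every time at which $y<\lambda$, then $y(t)\ge\min\{y(t_0),\lambda\}$ for $t\ge t_0$. The symmetric statement holds for upper bounds.

\subsection{Problem formulation}
There are $n$ agents with positions $\m p_i\in\mathbb R^d$ and aligned frames. Agents $1,\dots,l$, with $l\ge2$, are leaders. Each follower $i>l$ obeys
\[
\dot{\m p}_i=\m u_i,\qquad \|\m u_i\|\le U,
\]
and senses only the bearings of agents $i-1$ and $i-2$, that is, the directions of
\[
\m z_i=\m p_{i-1}-\m p_i\qquad\text{and}\qquad \m w_i=\m p_{i-2}-\m p_i=\m z_i+\m z_{i-1}.
\]
The sensing graph is thus directed and acyclic. Any further edges can be ignored. The target shape is given by slots $\m q_1,\dots,\m q_n$, with edges $\m r_i=\m q_{i-1}-\m q_i$.

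\begin{Assumption}\label{as:lead}
The desired positions are $\m p_i^*(t)=\m o(t)+s(t)\m q_i$, where $\m o$ and $s\ge s_{\min}>0$ are locally Lipschitz and unknown to the followers. For all $i$, $\|\dot{\m p}_i^*\|\le\beta$ almost everywhere, where $0<\beta<U$. The leaders satisfy $\m p_i=\m p_i^*$.
\end{Assumption}

\begin{Assumption}\label{as:shape}
For a constant $\kappa\ge3$,
\[
\m 1\le\m r_i\le\kappa\m 1\quad(i\ge2),\qquad h(\m r_{i-1}\oslash\m r_i)\ge\frac1\kappa\quad(i>l),\qquad\frac{U+\beta}{U-\beta}\le\kappa .
\]
\end{Assumption}

For $j<i$, let $D_{ji}=\max(\m p_j-\m p_i)$, so that $\|\m p_j-\m p_i\|\ge D_{ji}$. Let $D=\min_{j<i}D_{ji}$.

\begin{Assumption}\label{as:init}
$D(0)>0$. In words, every agent is initially ahead of every later agent in at least one coordinate.
\end{Assumption}

\begin{Remark}\label{rem:scope}
Suppose that $\m\nu^\top\m q_1>\dots>\m\nu^\top\m q_n$ for a unit vector $\m\nu$, and that no three consecutive slots are collinear. Let $\m b_1,\dots,\m b_d$ be the vertices of a regular simplex centered at the origin in $\m\nu^\perp$. Take the functionals $\lambda(\m\nu+\theta\m b_c)^\top$ as new coordinates, with $\theta>0$ small and $\lambda$ large. Then $\m r_i\ge\m1$, and Assumption~\ref{as:shape} holds for some $\kappa$ and any $U>\beta$, with speeds measured in the new coordinates. This linear change maps directions to directions, and it distorts distances only by its condition number.

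Now let the followers start at arbitrary distinct positions with $\m\nu^\top\m p_i(0)\le\m\nu^\top\m p_l(0)$, and index them by nonincreasing $\m\nu^\top\m p_i(0)$, breaking ties arbitrarily. For $j<i$, the coordinates of $\m p_j(0)-\m p_i(0)$ have a nonnegative sum. Hence
\begin{equation}\label{eq:sort}
D(0)\ge\frac1{d-1}\min_{j<i}\|\m p_j(0)-\m p_i(0)\|>0,
\end{equation}
and Assumption~\ref{as:init} holds. The indexing is done once, before the maneuver, and needs only the front-to-back order.
\end{Remark}

A \emph{memoryless bearing-only law} is a family of bounded measurable maps $\m u_i=\m f_i(\m z_i,\m w_i)$ that depend only on the directions of their two arguments. Discontinuities and measurement errors are treated together. For $0<\eta<1$, call $(\tilde{\m z},\tilde{\m w})$ a \emph{possible measurement} of follower $i$ if
\begin{equation}\label{eq:meas}
\|\tilde{\m z}-\m z_i\|\le\eta\|\m z_i\|,\qquad\|\tilde{\m w}-\m w_i\|\le\eta\|\m w_i\|.
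\end{equation}
This covers angular errors up to $\eta/\sqrt d$. An \emph{$\eta$-trajectory} is an absolutely continuous motion on some interval $[0,T)$, with pairwise distinct positions, such that almost everywhere each $\dot{\m p}_i$, $i>l$, lies in the closed convex hull of the values of $\m f_i$ at its possible measurements. With exact measurements, solutions are taken in the sense of Filippov \cite{Filippov}. They exist as long as the positions are distinct, and they are $\eta$-trajectories for every $\eta>0$.

\begin{Problem}\label{pr:1}
Under Assumptions~\ref{as:lead}--\ref{as:init}, find a memoryless bearing-only law such that $\m p_i=\m p_i^*$ after a finite time and all distances stay above a positive bound that does not deteriorate with $n$ or with the initial errors.
\end{Problem}

\begin{Problem}\label{pr:2}
Determine which clearance and tracking accuracy remain when the bearings are noisy or delayed.
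\end{Problem}

\section{Collision-free bearing-only formation maneuver}\label{sec:law}
\subsection{Proposed control law}
Choose a parameter $\mu\in(0,1]$ and set
\begin{equation}\label{eq:par}
L=\log\kappa>1,\quad\rho=\frac{\mu}{50\kappa^2},\quad\varepsilon=\frac\rho{20},\quad\eta_0=\frac{\rho}{40\kappa^8},\quad\omega=16\rho\log\frac1\rho<1 .
\end{equation}
For follower $i$, let $\m\gamma=\m r_{i-1}\oslash\m r_i$. Fix coordinates $a$ and $b$ at which $\m\gamma$ is smallest and largest, respectively, and put $\phi(\m y)=y^a/y^b$. Given the measured bearings $\tilde{\m z}$ and $\tilde{\m w}$, let $\tilde{\m x}=\tilde{\m z}\oslash\m r_i$. The follower is in
\[
\text{mode R if }h(\tilde{\m x})>6L,\qquad\text{mode A if }\rho<h(\tilde{\m x})\le6L,\qquad\text{mode T if }h(\tilde{\m x})\le\rho .
\]
For $c=1,\dots,d$, it applies
\begin{equation}\label{eq:law}
u_i^c=\begin{cases}
+U&\text{in mode A, if }(\tilde x^c)^2>\min\tilde{\m x}\cdot\max\tilde{\m x},\\
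+U&\text{in mode T, if }h(\tilde{\m w})\le2L\text{ and }\phi(\tilde{\m w})>\phi(\tilde{\m z}+\tilde x^c\m r_{i-1}),\\
-U&\text{in all other cases.}
\end{cases}
\end{equation}

Every test in \eqref{eq:law} is unchanged when $\tilde{\m z}$ or $\tilde{\m w}$ is multiplied by a positive number, so the law is bearing-only. In mode R, the predecessor is outside a viewing cone and the follower retreats. In mode A, the follower aligns its first bearing at full speed and ignores the second. Only in mode T does it regulate its distance. There, it compares the bearing of agent $i-2$ with the bearing it would see if the edge ahead had the scale $\tilde x^c$. A neighbor outside the positive orthant is treated as not seen, so a forward-looking camera is sufficient.

\subsection{Collision avoidance analysis}
In this subsection, Assumptions~\ref{as:lead}--\ref{as:init} hold and an $\eta$-trajectory of \eqref{eq:law} with $\eta\le\eta_0$ is fixed. Define the normalized gaps and their extremes by
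\[
\m x_i=\m z_i\oslash\m r_i,\qquad m_i=\min\m x_i,\qquad M_i=\max\m x_i,\qquad h_i=h(\m x_i).
\]
Agent $i$ is called \emph{locked} if $h_i\le5L$ and \emph{aligned} if $h_i\le2\rho$. The leader $l$ is always aligned, because $\m x_l=s\m1$. When $\m x_i>\m0$, coordinate $c$ is called \emph{low} if $x_i^c\le e^{\rho/4}m_i$ and \emph{high} if $x_i^c\ge e^{-\rho/4}M_i$. It \emph{retreats} if every possible measurement gives $u_i^c=-U$, and it \emph{advances} if every possible measurement gives $u_i^c=U$. No agent is faster than $U$ in any coordinate. Therefore, $x_i^c$ cannot decrease while $c$ retreats and cannot increase while $c$ advances.

\subsubsection{A follower and its predecessors}

\begin{Lemma}\label{lem:meas}
The following hold for every possible measurement of follower $i$.
\begin{enumerate}
\item[(i)] If $h_i\le7L$ or $h(\tilde{\m x})\le6L$, then $\m x_i$ and $\tilde{\m x}$ are positive and $|\log(\tilde x^c/x_i^c)|\le\varepsilon$ for all $c$. The same is true with $(\m w_i,\tilde{\m w})$ in place of $(\m x_i,\tilde{\m x})$.
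\item[(ii)] The mode is R if $h_i>7L$. It is not R if $h_i<5.5L$. It is not T unless agent $i$ is aligned.
\item[(iii)] In mode A, let $\ell^c=\log(x_i^c/\sqrt{m_iM_i})$. Then $u_i^c=U$ if $\ell^c>2\varepsilon$, and $u_i^c=-U$ if $\ell^c<-2\varepsilon$. In particular, high coordinates receive $U$ and low coordinates receive $-U$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
By \eqref{eq:meas}, $\|\tilde{\m x}-\m x_i\|\le\eta\kappa\|\m x_i\|$. If $h_i\le7L$, then $\|\m x_i\|\le\kappa^7x_i^c$. If $h(\tilde{\m x})\le6L$, then $\|\m x_i\|\le2\|\tilde{\m x}\|\le\kappa^7\tilde x^c$. In either case, the relative error of each coordinate is at most $\eta\kappa^8\le\varepsilon/2$. This gives (i), and the argument for $\m w_i$ is the same. Thus $h_i$ and $\ell^c$ are measured with errors of at most $2\varepsilon=0.1\rho$, which gives (ii) and the first part of (iii). Finally, mode A requires $h_i>0.9\rho$. A high coordinate then has $\ell^c\ge h_i/2-\rho/4>0.2\rho>2\varepsilon$, and low coordinates are symmetric.
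\end{IEEEproof}

\begin{Lemma}\label{lem:inv}
While $\m x_i>\m0$ and follower $i$ is not aligned, its low coordinates retreat and $m_i$ is nondecreasing. If in addition $h_i<5.5L$, its high coordinates advance and $M_i$ is nonincreasing. A locked follower stays locked, and an aligned follower stays aligned.
\end{Lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:meas}, only modes R and A are possible in the first case, and only mode A in the second. This proves the first two claims. Hence the continuous function $h_i$ is nonincreasing while $2\rho<h_i<5.5L$, and it cannot cross the levels $2\rho$ and $5L$ upward.
\end{IEEEproof}

The next lemma is the central step. It uses nothing about follower $i$ except its speed limit and the fact that it stays aligned.

\begin{Lemma}\label{lem:freeze}
Suppose that on $[t_1,t_2)$ agent $i$ is aligned, while agent $i-1$ is locked but not aligned. Then
\[
m_i(t_2)\ge e^{-\omega}m_i(t_1),\qquad M_i(t_2)\le e^{\omega}M_i(t_1).
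\]
\end{Lemma}
\begin{IEEEproof}
Agent $i-1$ is a follower that can only be in mode A. Its value $h_{i-1}$ is nonincreasing and lies in $[2\rho,5L]$. Cut $[t_1,t_2]$ each time $h_{i-1}$ has dropped by a further factor $3/4$. Since $5L/2\le1/\rho$, the number of pieces is at most
\[
1+\frac{\log(5L/(2\rho))}{\log(4/3)}\le8\log\frac1\rho .
\]
Consider one piece $[t',t'']$. Put $H=h_{i-1}(t')\ge2\rho$ and $y^c=\log\big(x_{i-1}^c/m_{i-1}(t')\big)$. On this piece, $\min\m y$ is nondecreasing, $\max\m y$ is nonincreasing, and their difference is at least $3H/4$. Hence $\min\m y\in[0,H/4]$ and $\max\m y\in[3H/4,H]$, and their mean lies in $[3H/8,5H/8]$.

A coordinate with $y^c>11H/16$ exceeds this mean by more than $H/16\ge\rho/8>2\varepsilon$. By Lemma~\ref{lem:meas}(iii), it advances, so $y^c$ cannot increase. Thus no coordinate crosses the level $11H/16$ upward. The coordinate $c$ that is largest at $t''$ has therefore been above this level on the whole piece, and $\dot p_{i-1}^c=U$ almost everywhere on it. It follows that $x_i^c$ is nondecreasing there. As agent $i$ is aligned,
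\[
m_i(t'')\ge e^{-2\rho}x_i^c(t'')\ge e^{-2\rho}x_i^c(t')\ge e^{-2\rho}m_i(t').
\]
The same argument with the level $5H/16$ gives a coordinate in which $\dot p_{i-1}^c=-U$ on the whole piece, and hence $M_i(t'')\le e^{2\rho}M_i(t')$. Multiplying over the pieces completes the proof.
\end{IEEEproof}

In the remaining situations, the second bearing is informative.

\begin{Lemma}\label{lem:second}
Let follower $i$ be aligned.
\begin{enumerate}
\item[(i)] If agent $i-1$ is aligned and $m_i\le e^{-\mu}m_{i-1}$, the low coordinates of $i$ retreat.
\item[(ii)] If agent $i-1$ is aligned and $M_i\ge e^{\mu}M_{i-1}$, the high coordinates of $i$ advance.
\item[(iii)] If agent $i-1$ is not locked and $m_i<\kappa^{-6}\max\m z_{i-1}$, the low coordinates of $i$ retreat.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Mode R is impossible and mode A is covered by Lemma~\ref{lem:meas}(iii), so only mode T has to be examined.

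Let both agents be aligned. By \eqref{eq:h}, $h(\m w_i)\le L+2\rho$, and so $h(\tilde{\m w})\le2L$. Let $(\xi,\xi')$ be either $(m_i,m_{i-1})$ or $(M_i,M_{i-1})$. Fix $c$ and write $\hat{\m w}=\tilde{\m z}+\tilde x^c\m r_{i-1}$. For each coordinate $k$,
\[
w_i^k=r_i^k(x_i^k+\gamma^kx_{i-1}^k),\qquad\hat w^k=r_i^k(\tilde x^k+\gamma^k\tilde x^c).
\]
As $k$ varies, each of the two quantities
\[
\log\frac{\tilde w^k}{r_i^k(\xi+\gamma^k\xi')}\qquad\text{and}\qquad\log\frac{\hat w^k}{r_i^k\,\xi(1+\gamma^k)}
\]
stays in an interval of length $2\rho+2\varepsilon=2.1\rho$. Therefore,
\begin{equation}\label{eq:test}
\Big|\log\frac{\phi(\tilde{\m w})}{\phi(\hat{\m w})}-\psi\Big(\log\frac{\xi'}{\xi}\Big)\Big|\le4.2\rho,\qquad
\psi(v)=\log\frac{1+\gamma^ae^v}{1+\gamma^be^v}-\log\frac{1+\gamma^a}{1+\gamma^b}.
\end{equation}
The function $\psi$ is decreasing and $\psi(0)=0$. Assumption~\ref{as:shape} gives $|\log\gamma^k|\le L$ and $\log(\gamma^b/\gamma^a)\ge1/\kappa$. For $|v|\le1$, one thus has
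\[
-\psi'(v)=\int_{v+\log\gamma^a}^{v+\log\gamma^b}\frac{e^y}{(1+e^y)^2}\,dy\ge\frac1\kappa\cdot\frac1{4e\kappa}\ge\frac1{11\kappa^2}.
\]
Hence $|\psi(v)|\ge50\rho/11>4.2\rho$ whenever $|v|\ge\mu$. By \eqref{eq:test}, the last test in \eqref{eq:law} fails for every $c$ in case (i) and succeeds for every $c$ in case (ii).

For (iii), put $Y=\max\m z_{i-1}>0$. Since $h(\m z_{i-1})>4L$, one has $\min\m z_{i-1}\le\kappa^{-4}Y$. Suppose that $h(\tilde{\m w})\le2L$. Then $h(\m w_i)\le3L$. Using $\m z_i>\m0$,
\[
\kappa^{-3}Y\le\kappa^{-3}\max\m w_i\le\min\m w_i\le\kappa^{-4}Y+\|\m z_i\|.
\]
So $\|\m z_i\|\ge\kappa^{-4}Y$ and $m_i\ge e^{-2\rho}\kappa^{-5}Y\ge\kappa^{-6}Y$, contrary to the hypothesis. Thus $h(\tilde{\m w})>2L$, and \eqref{eq:law} gives $-U\m1$.
\end{IEEEproof}

\subsubsection{The $n$-agent formation}

\begin{Theorem}\label{thm:safe}
Let Assumptions~\ref{as:lead}--\ref{as:init} hold, let $\eta\le\eta_0$, and put $\delta=\min\{D(0),s_{\min}\}$. Along every $\eta$-trajectory of \eqref{eq:law}, at all times and for all $j<i$,
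\begin{equation}\label{eq:clear}
\|\m p_j-\m p_i\|\ge D_{ji}\ge\delta_*:=\kappa^{-10}e^{-\mu(n-l)}\delta .
\end{equation}
In particular, every Filippov solution exists for all $t\ge0$ and is free of collisions. If $\mu\le1/n$, then $\delta_*\ge\kappa^{-11}\delta$.
\end{Theorem}
\begin{IEEEproof}
Let $\tau_i\le\sigma_i\le\alpha_i$ be the first times at which $h_i\le7L$, $h_i\le5L$, and $h_i\le2\rho$, respectively. They may be infinite, and they are zero for $i=l$.

Before $\tau_i$, follower $i$ has velocity $-U\m1$. So every coordinate of $\m p_j-\m p_i$ is nondecreasing, and
\begin{equation}\label{eq:wait}
D_{ji}(t)\ge\delta\qquad(j<i,\ t\le\tau_i).
\end{equation}
If $\tau_i$ is finite, this gives $M_i(\tau_i)\ge\delta/\kappa$ and $m_i(\tau_i)\ge\kappa^{-8}\delta$. By Lemma~\ref{lem:inv},
\begin{equation}\label{eq:align}
m_i(t)\ge\kappa^{-8}\delta\qquad(\tau_i\le t\le\alpha_i).
\end{equation}
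For $\tau_i\le t<\sigma_i$, one has $\max\m z_i\ge M_i\ge\kappa^5m_i$. Together with \eqref{eq:wait} and \eqref{eq:align}, this shows that
\begin{equation}\label{eq:lost}
\max\m z_i(t)\ge\kappa^{-3}\delta\qquad(t<\sigma_i).
\end{equation}
These three bounds do not depend on $i$. It will now be shown by induction on $i\ge l$ that
\begin{equation}\label{eq:ind}
m_i(t)\ge\delta_i:=\kappa^{-9}e^{-\omega-\mu(i-l)}\delta\qquad(t\ge\tau_i).
\end{equation}
This is true for $i=l$, as $m_l=s$. Let $i>l$, and put $t_1=\max\{\alpha_i,\sigma_{i-1}\}$ and $t_2=\max\{\alpha_i,\alpha_{i-1}\}$. Up to $\alpha_i$, \eqref{eq:align} applies. Afterwards, agent $i$ stays aligned, and there are three consecutive periods, each possibly empty.

On $[\alpha_i,t_1)$, agent $i-1$ is not locked. By \eqref{eq:lost} and Lemma~\ref{lem:second}(iii), $m_i$ cannot decrease while it is below $\kappa^{-9}\delta$. Thus $m_i\ge\kappa^{-9}\delta$ up to $t_1$.

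On $[t_1,t_2)$, agent $i-1$ is locked but not aligned. Lemma~\ref{lem:freeze}, applied on $[t_1,t]$, gives $m_i(t)\ge e^{-\omega}\kappa^{-9}\delta$ up to $t_2$.

From $t_2$ on, both agents are aligned and $m_{i-1}\ge\delta_{i-1}$. By Lemma~\ref{lem:second}(i), $m_i$ cannot decrease while it is below $e^{-\mu}\delta_{i-1}=\delta_i$. This proves \eqref{eq:ind}.

It remains to pass to arbitrary pairs. Two leaders satisfy $D_{ji}\ge s_{\min}$. For a follower $i$, use \eqref{eq:wait} when $t\le\tau_i$. When $t\ge\tau_i$, one has $\m z_i\ge\delta_i\m1$, and so $D_{ji}\ge D_{j,i-1}+\delta_i$, with $D_{i-1,i-1}=0$. Since $\delta_i\ge\delta_*$, induction on $i$ gives \eqref{eq:clear}. The velocities are bounded and the distances stay away from zero, so Filippov solutions can be continued for all time.
\end{IEEEproof}

\begin{Remark}
No law can guarantee more than the smallest initial distance, and no tracking law can guarantee more than the smallest desired distance, which at scale $s$ lies in $[s,\kappa s]$. By \eqref{eq:sort}, for sorted initial placements and $\mu\le1/n$, the bound \eqref{eq:clear} is therefore optimal up to a factor depending only on $\kappa$ and $d$. The powers of $\kappa$ have not been optimized.
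\end{Remark}

When all followers start locked, the loss factor can be made arbitrarily close to one, and the gaps are also bounded from above.

\begin{Theorem}\label{thm:max}
In the setting of Theorem~\ref{thm:safe}, let every follower be locked at $t=0$. Put
\[
m_0=\min\{s_{\min},\min_{i>l}m_i(0)\},\qquad M_0=\max\{\sup_ts(t),\max_{i>l}M_i(0)\},\qquad\Gamma=e^{\omega+\mu(n-l)}.
\]
Then, at all times and for all $j<i$,
\begin{equation}\label{eq:two}
\Gamma^{-1}m_0\,(\m q_j-\m q_i)\le\m p_j-\m p_i\le\Gamma M_0\,(\m q_j-\m q_i).
\end{equation}
One has $\Gamma\le e^2$ if $\mu\le1/n$, and $\Gamma\to1$ as $\mu\to0$.
\end{Theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:inv}, $m_0\le m_i\le M_i\le M_0$ until follower $i$ is aligned. By Lemma~\ref{lem:freeze}, these bounds worsen by at most the factor $e^\omega$ until agent $i-1$ is aligned as well. From then on, Lemma~\ref{lem:second}(i),(ii) shows that $m_i$ cannot decrease below $e^{-\mu}\inf_t m_{i-1}$ and $M_i$ cannot increase above $e^{\mu}\sup_t M_{i-1}$. Induction gives
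\[
e^{-\omega-\mu(i-l)}m_0\le m_i\le M_i\le e^{\omega+\mu(i-l)}M_0 .
\]
Edges between leaders equal $s\m r_k$. Summing the bounds on $\m z_k$ over $j<k\le i$ yields \eqref{eq:two}.
\end{IEEEproof}

\subsection{Convergence analysis}
The measurements are now exact. A Filippov solution is an $\eta$-trajectory for arbitrarily small $\eta$, so a strict inequality at the true state decides the corresponding test in \eqref{eq:law}.

\subsubsection{The first follower}
The following lemma applies to $i=l+1$ with $T=0$. It is stated for general $i$ in view of the induction.

\begin{Lemma}\label{lem:first}
Let Assumptions~\ref{as:lead}--\ref{as:init} hold, and suppose that agents $i-1$ and $i-2$ are at their desired positions for $t\ge T$. Then $\m p_i=\m p_i^*$ from some finite time on. If follower $i$ is locked at $T$, this time is at most $T+\kappa\|\m x_i(T)-s(T)\m1\|/(U-\beta)$.
\end{Lemma}
\begin{IEEEproof}
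Let $W=M_i-\kappa^3m_i$. While follower $i$ is not locked, $W>0$ and its minimal coordinates retreat. Since $\|\dot{\m p}_{i-1}\|\le\beta$, one has $\dot m_i\ge(U-\beta)/\kappa$ and $\dot M_i\le U+\beta\le\kappa(U-\beta)$. Thus
\begin{equation}\label{eq:W}
\dot W\le(\kappa-\kappa^2)(U-\beta)\le-(U-\beta),
\end{equation}
and the follower becomes locked in finite time. From then on, mode R is impossible.

In mode T, the follower is aligned and $\m w_i=\m z_i+s\m r_{i-1}$, so $h(\m w_i)<2L$. The derivative of
\[
\lambda\mapsto\phi(\m z_i+\lambda\m r_{i-1})=\frac{r_i^a}{r_i^b}\cdot\frac{x_i^a+\gamma^a\lambda}{x_i^b+\gamma^b\lambda},\qquad\lambda>0,
\]
has the sign of $\gamma^ax_i^b-\gamma^bx_i^a$. This is negative, because $x_i^b/x_i^a\le e^{2\rho}<e^{1/\kappa}\le\gamma^b/\gamma^a$. Hence mode T gives $u_i^c=U$ if $x_i^c>s$, and $u_i^c=-U$ if $x_i^c<s$.

Consider $V=\|\m x_i-s\m1\|$, and note that $\m x_i-s\m1=(\m p_i^*-\m p_i)\oslash\m r_i$. Let $V>0$ be attained at coordinate $c$. If $x_i^c>s$, then $c$ is a maximal coordinate, and it receives $U$ in both modes A and T. If $x_i^c<s$, then $c$ is a minimal coordinate, and it receives $-U$ in both modes. Therefore, $\dot V\le-(U-\beta)/\kappa$ almost everywhere on $\{V>0\}$. So $V$ reaches zero within the stated time and remains there.
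\end{IEEEproof}

\subsubsection{The $n$-agent formation}

\begin{Theorem}\label{thm:track}
Under Assumptions~\ref{as:lead}--\ref{as:init}, every Filippov solution of \eqref{eq:law} satisfies \eqref{eq:clear}, and $\m p_i=\m p_i^*$ for all $i$ from some finite time on. Thus \eqref{eq:law} with $\mu\le1/n$ solves Problem~\ref{pr:1}. If all followers start locked and $s$ is bounded, the settling time is at most $(n-l)\kappa\Gamma M_0/(U-\beta)$.
\end{Theorem}
\begin{IEEEproof}
Theorem~\ref{thm:safe} gives existence and clearance. Apply Lemma~\ref{lem:first} to $i=l+1,\dots,n$ in turn. For a locked start, Theorem~\ref{thm:max} gives $\|\m x_i-s\m1\|\le\Gamma M_0$ at all times, so each step takes at most $\kappa\Gamma M_0/(U-\beta)$.
\end{IEEEproof}

\section{Formation maneuver with noisy and delayed bearings}\label{sec:noise}
\subsection{Robustness of the control law}
Theorems~\ref{thm:safe} and~\ref{thm:max} already allow errors of size $\eta_0$. The next theorem shows that the followers also keep tracking.

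\begin{Theorem}\label{thm:noise}
Let Assumptions~\ref{as:lead}--\ref{as:init} hold, let $s$ be bounded, and let $\eta\le\eta_0$. Along every $\eta$-trajectory of \eqref{eq:law} on $[0,\infty)$, each follower $i$ becomes aligned in finite time, and
\[
\liminf_{t\to\infty}m_i\ge e^{-\mu(i-l)}\liminf_{t\to\infty}s,\qquad\limsup_{t\to\infty}M_i\le e^{\mu(i-l)}\limsup_{t\to\infty}s .
\]
\end{Theorem}
\begin{IEEEproof}
The claim is trivial for agent $l$. Assume it for agents $l,\dots,i-1$. Their gaps are then bounded, so $B=\sup_t\|\m p_{i-1}-\m p_{i-1}^*\|$ is finite. If a coordinate $c$ of follower $i$ retreats throughout $[t_0,t]$, then $z_i^c$ grows by at least $(U-\beta)(t-t_0)-2B$. If it advances throughout, $z_i^c$ drops by at least this amount. Two consequences follow when $\m x_i>\m0$ on $[t_0,\infty)$.

(a) If the low coordinates retreat on $[t_0,\infty)$, then $m_i\to\infty$. Indeed, $m_i$ is nondecreasing, so every coordinate below the level $e^{\rho/4}m_i(t_0)$ is low and cannot decrease. A coordinate that is below this level at time $t$ has therefore retreated throughout $[t_0,t]$, which is impossible for large $t$. Thus $m_i$ eventually gains the factor $e^{\rho/4}$, and the argument can be repeated.

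(b) The high coordinates cannot advance on all of $[t_0,\infty)$. Otherwise, the symmetric argument gives $M_i\to0$, contradicting \eqref{eq:clear}.

Suppose that follower $i$ is never locked. Then either $\tau_i=\infty$ and all coordinates always retreat, or $m_i\to\infty$ by Lemma~\ref{lem:inv} and (a). Let $\bar{\m x}=(\m p_{i-1}^*-\m p_i)\oslash\m r_i$, so that $\|\bar{\m x}-\m x_i\|\le B$. In the second case, the minimal coordinates of $\bar{\m x}$ are low coordinates of $\m x_i$ for large $t$. In both cases, they eventually retreat, and the computation \eqref{eq:W} gives $\max\bar{\m x}-\kappa^3\min\bar{\m x}\to-\infty$. But this quantity is within $(1+\kappa^3)B$ of $M_i-\kappa^3m_i>0$, a contradiction. So the follower becomes locked. By Lemma~\ref{lem:inv} and (b), it then becomes aligned.

Fix $\lambda<e^{-\mu}\liminf m_{i-1}$. For large $t$, Lemma~\ref{lem:second}(i) makes the low coordinates retreat whenever $m_i\le\lambda$. By (a), $m_i$ exceeds $\lambda$ at some such time, and it cannot fall below $\lambda$ afterwards. The bound on $M_i$ follows in the same way from Lemma~\ref{lem:second}(ii) and (b).
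\end{IEEEproof}

\begin{Corollary}\label{cor:delay}
Let Assumptions~\ref{as:lead}--\ref{as:init} hold. Suppose that \eqref{eq:law} is evaluated at exact bearings with arbitrary measurable delays in $[0,\Delta]$, which includes sampling and holding, and that all speeds on $[-\Delta,0]$ are at most $U$. If $4U\Delta\le\eta_0\delta_*$, then every solution is an $\eta_0$-trajectory. Hence Theorems~\ref{thm:safe}, \ref{thm:max}, and~\ref{thm:noise} apply to it under their respective hypotheses.
\end{Corollary}
\begin{IEEEproof}
A delayed displacement differs from the current one by at most $2U\Delta\le\eta_0\delta_*/2$. So \eqref{eq:meas} holds with $\eta=\eta_0$ as long as $D\ge\delta_*/2$, which is true initially. On any such initial interval, Theorem~\ref{thm:safe} gives $D\ge\delta_*$. By continuity, $D$ never reaches $\delta_*/2$.
\end{IEEEproof}

\subsection{A limit for all memoryless laws}
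By \eqref{eq:par}, the law tolerates a small error level $\eta$ if $\mu=2000\kappa^{10}\eta$. Its clearance is then at least $\kappa^{-10}\delta\exp(-2000\kappa^{10}\eta n)$. Exponential decay in $\eta n$ cannot be avoided.

\begin{Proposition}\label{prop:limit}
Let Assumption~\ref{as:shape} hold, and consider any memoryless bearing-only law on the same graph. Suppose that for every constant leader velocity $\m v$ with $\|\m v\|\le\beta$, some Filippov solution reaches the desired formation and stays in it. Then, for every $\eta\in(0,1)$, there is an $\eta$-trajectory with stationary leaders that starts in the desired formation and along which eventually
\[
\m z_n=(1-\eta/3)^{n-l}\,\m z_n(0).
\]
\end{Proposition}
\begin{IEEEproof}
By hypothesis, the closed convex hull of the values of $\m f_i$ on any neighborhood of the desired bearings contains every $\m v$ with $\|\m v\|\le\beta$. Keep the leaders fixed, and move the followers so that $\m z_i=s_i\m r_i$ with $s_i=(1-\theta)^{i-l}s$. Here $\theta(t)$ increases from $0$ to $\eta/3$ so slowly that all speeds are at most $\beta$. The first bearing of each follower is exactly the desired one. Also, $\m w_i=s_{i-1}((1-\theta)\m r_i+\m r_{i-1})$. This differs from $s_{i-1}(\m r_i+\m r_{i-1})$, which has the desired direction, by at most $\frac{\theta}{1-\theta}\|\m w_i\|\le\frac\eta2\|\m w_i\|$. The possible measurements therefore cover a neighborhood of the desired bearings at all times, and the motion is an $\eta$-trajectory.
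\end{IEEEproof}

A clearance independent of $n$ thus requires $\eta=O(1/n)$, and \eqref{eq:law} attains this order for fixed $\kappa$.

\section{An example}\label{sec:ex}
Let $d=2$ and $U=2\beta$, and let the edges $\m r_i$ alternate between $[2,1]^\top$ and $[1,2]^\top$. This zigzag column satisfies Assumption~\ref{as:shape} with $\kappa=3$ for every $n$. Each follower chooses among the four velocities $[\pm U,\pm U]^\top$.

Take $i\ge l+2$ with $\m r_i=[2,1]^\top$, and consider the state
\[
\m z_i=\lambda[2,1]^\top,\qquad\m z_{i-1}=[3-2\lambda,\ 3-\lambda]^\top,\qquad0<\lambda\le1/2 .
\]
Then $\m w_i=[3,3]^\top$. Follower $i$ sees exactly its two desired bearings, however small $\lambda$ is, so it cannot detect the danger. Its predecessor, however, has $x_{i-1}^1/x_{i-1}^2\in[1.6,2)$. It is in mode A and moves with velocity $[U,-U]^\top$. While it does so, $z_i^1$ cannot decrease, whatever follower $i$ does. This is the mechanism of Lemma~\ref{lem:freeze}.

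The constant $\kappa$ is not uniform over all shapes. In a wide formation, consecutive slots are nearly abreast, and $\kappa$ grows with the width. The theorems still apply, but the required lateral speed increases and the guaranteed clearance decreases.

\section{Conclusions}\label{sec:con}
For ordered leader-follower formations, two bearings per follower suffice to track maneuvering leaders exactly while keeping all agents apart, with a clearance that does not depend on the number of agents for fixed $\kappa$. The absence of collisions is proved for arbitrarily large initial errors, provided that the slots respect the initial order. It remains open whether a uniform clearance is possible for wide formations, for slots assigned in an arbitrary order, or when only subtended angles are measured.

\end{document}
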